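# The Number of Local Minima of the Validation Error during Learning in Linear Networks

Claude

*Autonomous unpublished manuscript*

We count the local minima, in training time, of the validation error of a single layer linear network with $n$ inputs and $n$ outputs. Training is by gradient descent on the quadratic error, with a learning rate below the inverse of the largest input eigenvalue. Baldi and Chauvin bounded this number by $n$ for autoassociation with simultaneously diagonal covariances and initial weights. We remove these structural assumptions and prove that the number is $O(\log^2 n)$ with high probability. We require a smooth input distribution, and polynomial bounds in $n$ on the smoothness, the sample sizes, the scales of the data and initial weights, and the inverse margin of the learning rate. The order $\log^2 n$ is attained, even from zero weights and with both samples drawn from one gaussian population. We also show that the unique minimum asserted by Baldi and Chauvin need not be unique. Under their hypotheses, if the modes converge at rates within a factor $\kappa>1$, the largest possible number of local minima is exactly $n+1-\lceil n/\lceil\log_2\kappa\rceil\rceil$.

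## 1 Introduction

Early stopping is easy when the validation error falls once and then rises, and harder with each additional valley. How many valleys should one expect?

Baldi and Chauvin (1991) studied this question for a linear network that learns to remove noise from its input. They assumed that the signal has the same covariance in the training and validation samples, that signal and noise are exactly uncorrelated in both, and that all covariances and the initial weights are diagonal in one basis. Their main result makes three assertions. From small weights, the validation error decreases monotonically if the validation noise is smaller than the training noise in every direction. It has a unique minimum if the validation noise is larger in every direction. In all cases it has at most $n$ local minima. They suggested that there are far fewer minima on average, and asked for a theory covering random samples, weaker assumptions on the noise, and general input/output associations.

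Dodier (1996) later described the geometry of the possible stopping points. Curves with several valleys are now studied under the name of epoch-wise double descent (Nakkiran *et al.* 2020). Heckel and Yilmaz (2021) explain them as superpositions of U-shaped curves with different time scales, Bodin and Macris (2022) compute such curves in a high dimensional gaussian limit, and Olmin and Lindsten (2024) give necessary conditions for them in decoupled two layer networks. Sonthalia *et al.* (2024) give conditions under which early stopping helps. For ridge regression, Stephenson *et al.* (2021) prove that the leave-one-out error is quasiconvex for nearly flat spectra, under further regularity conditions. We know of no earlier sublinear bound on the number of minima for finite samples with a general spectrum.

Here we replace the bound $n$ by the square of a logarithm, valid with high probability for smoothly distributed data of polynomial size, and we show that this order is optimal. The formulation follows the smoothed analysis of Spielman and Teng (2004). Counting zeros by Jensen's inequality on geometrically growing windows is an idea of Littlewood and Offord (1939), who used it for polynomials with independent coefficients. In our problem the coefficients are dependent and the exponents are random, and the needed estimates come from the most slowly learned mode.

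Section 2 sets up the model. Section 3 states the results, including a counterexample to the uniqueness assertion and its sharp replacement. The proofs are in the Appendix.

## 2 Formal Setting

**2.1 Learning Dynamics.** The training inputs $y_t$ and targets $x_t$ are the columns of $n\times T$ matrices $Y$ and $X$. The validation sample gives $n\times V$ matrices $Y'$ and $X'$. All norms are Euclidean (Frobenius for matrices). Put
$$H=YY^\top/T,\qquad J=XY^\top/T,\qquad H'=Y'Y'^\top/V,\qquad J'=X'Y'^\top/V.$$
The learning rule and the validation error are
$$W^{k+1}=W^k-\eta(W^kH-J),\qquad E^V(W)=\frac1V\|X'-WY'\|^2. \tag{2.1}$$
For a fixed population with moments $\bar H=\mathbb E\,yy^\top$ and $\bar J=\mathbb E\,xy^\top$, the generalization error is $E^G(W)=\mathbb E\|x-Wy\|^2$.

Let $Y=\sum_{j\le p}s_je_jv_j^\top$ be a singular value decomposition, with $0<s_1\le\dots\le s_p$. The positive eigenvalues of $H$ are $h_j=s_j^2/T$. When $0<\eta h_p<1$, mode $j$ converges at the rate $\gamma_j=-\log(1-\eta h_j)$, and
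$$W^k=W^0-\sum_{j\le p}(1-e^{-\gamma_jk})\,u_je_j^\top,\qquad u_j=W^0e_j-\frac{Xv_j}{s_j}. \tag{2.2}$$
As in Baldi and Chauvin (1991), this formula defines $W^k$ for real $k$. Let $N^V$ and $N^G$ be the numbers of strict local minima of $E^V(W^k)$ and $E^G(W^k)$ on $0<k<\infty$. They also bound the numbers of strict local minima seen at positive integer times.

We use Descartes' rule of signs in the following form (Pólya and Szegő 1976, Part V). A nonzero sum $\sum_l c_le^{-\beta_lk}$, with $\beta_1<\beta_2<\cdots$, has no more real zeros than the sequence $(c_l)$ has sign changes. The derivative of either error curve has at most $n+n^2$ terms, so in all cases
$$N^V,\ N^G\le 2n^2. \tag{2.3}$$

**2.2 Random Data.** Let $\mathcal D=(Y,X,Y',X',W^0)$ be random, and let $R\ge2$. A block of entries of $\mathcal D$ is *$R$-smooth* if adding any fixed vector $\Delta$ to that block changes the joint law of $\mathcal D$ by at most $R\|\Delta\|$ in total variation.

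For example, suppose that each input coordinate contains an additive noise term, independent of everything else, with a unimodal density bounded by $K$. Gaussian, uniform, and Laplace noise all qualify. Then $(Y,Y')$ is $R$-smooth for $R\ge K\sqrt{n(T+V)}$. The underlying signals and targets may be discrete or dependent, and may be distributed differently in the two samples.

Let $\mathcal B_R$ be the event that all five matrices have norm at most $R$ and that $\|X\|\ge1/R$. The learning rate may be any measurable function of $Y$ satisfying
$$0<\eta h_p\le1-1/R. \tag{2.4}$$
A fixed learning rate is covered on the event where it satisfies this inequality, since it can be redefined elsewhere.

**2.3 The Diagonal Model.** In the model of Baldi and Chauvin, $J=J'=\mathrm{diag}(\lambda_i)$ with $\lambda_i>0$. The matrices $H$ and $H'$ are diagonal, with entries $h_i=\lambda_i+\nu_i$ and $h_i'=\lambda_i+\nu_i'$, where $\nu_i$ and $\nu_i'$ are the noise variances. Also $W^0=\mathrm{diag}(\alpha_i)$ and $0<\eta h_i<1$. With $d_i=\lambda_i/h_i-\alpha_i$ and $m_i=\lambda_i/h_i-\lambda_i/h_i'$,
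$$E^V(W^k)=\sum_i\frac{\lambda_i\nu_i'}{h_i'}+\sum_ih_i'\,(m_i-d_ie^{-\gamma_ik})^2. \tag{2.5}$$
The hypotheses of their uniqueness assertion are
$$\nu_i'>\nu_i\quad\text{and}\quad\alpha_i\le\lambda_i/h_i'\qquad\text{for every } i. \tag{2.6}$$

## 3 Validation Analysis

Our main result holds for all $n,T,V\ge1$, including the case of fewer training patterns than inputs.

**Theorem 1.** *For every $b\ge1$ there is a constant $C_b$, depending only on $b$, with the following property. Let $R\ge2$ and assume equation 2.4.*

*a. If the inputs $(Y,Y')$ are $R$-smooth, then with $M=nTVR$,*
$$\Pr\big(\mathcal B_R\ \text{and}\ N^V>C_b\log^2M\big)\le M^{-b}. \tag{3.1}$$

*b. If the training sample $(Y,X)$ is $R$-smooth, $\bar H\succeq I/R$, and $\|\bar H\|,\|\bar J\|\le R$, then the same inequality holds for $N^G$, with $M=nTR$. No validation sample is involved, and we set $V=1$ and $Y'=X'=0$.*

Taking $b=2$ and using equation 2.3, we obtain in case (a)
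$$\mathbb E\,N^V\le C_2\log^2M+1+2n^2\Pr(\mathcal B_R^c). \tag{3.2}$$
Thus, if $T$, $V$, and $R$ are polynomial in $n$ and $\Pr(\mathcal B_R^c)=O(n^{-2})$, the average number of minima is $O(\log^2n)$. This confirms the suggestion of Baldi and Chauvin in that regime. Every minimum is counted, however shallow it is and however late it occurs.

The square of the logarithm is needed even for autoassociation with independent samples from a single population.

**Theorem 2.** *There is an integer $a$ such that, for each large $n$, some population has the following property. Its inputs are $y=x+\text{noise}$, where the target $x$ and the noise are independent centered gaussian vectors with positive diagonal covariances. Draw $T=n^a$ training patterns and $V=T^2$ validation patterns independently, and take $W^0=0$ and $\eta=1$. Then, with probability tending to 1,*
$$\min(N^V,N^G)\ge\frac{\log^2n}{1300}. \tag{3.3}$$
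*For some $R$ polynomial in $n$, these data satisfy the smoothness and moment conditions of both parts of Theorem 1, and $\mathcal B_R$ and equation 2.4 hold with probability tending to 1.*

We now turn to the exactly diagonal model, whose data are not smooth. Take $n=2$, $\lambda=\nu=(1,50)$, $\nu'=(3,150)$, $\eta=1/200$, and $W^0=0$. Equation 2.6 holds, and
$$E^V(W^k)=38.25+(0.99^k-\tfrac12)^2+50\,(2^{-k}-\tfrac12)^2.$$

| $k$ | 0 | 1 | 10 | 69 | $\infty$ |
|---|---|---|---|---|---|
| $E^V$ | 51.00 | 38.49 | 50.86 | 50.75 | 51.00 |

There are two local minima, so the uniqueness assertion is false as stated. The mechanism is the separation of time scales described by Heckel and Yilmaz (2021). The gap in the original proof is its equation 4.11, which requires one rate to be both the largest and the smallest. The next theorem gives the exact replacement.

**Theorem 3.** *Let $\kappa>1$ and $L=\lceil\log_2\kappa\rceil$. Among diagonal models satisfying equation 2.6 and $\max_i\gamma_i\le\kappa\min_i\gamma_i$, the largest value of $N^V$ is*
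$$n+1-\lceil n/L\rceil. \tag{3.4}$$
*It is attained with $W^0=0$.*

In particular, there is at most one minimum when the rates are within a factor 2. Any larger factor already permits $\lfloor n/2\rfloor+1$ minima, and $n$ minima are possible exactly when $\kappa>2^{n-1}$.

Theorem 3 also shows why Theorem 1 must involve parameters other than $n$. Take a diagonal model with $n$ minima and draw gaussian samples with its training and validation moments. As $T,V\to\infty$, the $n$ minima persist with probability tending to 1, by continuity.

## 4 Conclusion

In the diagonal model, the worst-case number of local minima becomes proportional to $n$ as soon as the rates may differ by more than a factor 2. Such curves are fragile. For polynomially bounded data, input noise of inverse polynomial size leaves $O(\log^2n)$ minima with high probability, whatever the association being learned, and some gaussian populations reach this order.

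We have not optimized the constants, and the minima constructed in Theorem 2 are shallow. Our results concern the number of minima and do not say which one is deepest. They also leave open which natural populations have a bounded average number of minima, and what happens with momentum or with several layers.

## Appendix: Mathematical Proofs

### A.1 Proof of Theorem 1

We treat both cases together. In case (b), read $E^G,N^G,\bar H,\bar J$ for $E^V,N^V,H',J'$. The *noisy block* is $(Y,Y')$ in case (a) and $(Y,X)$ in case (b). It has at most $M$ entries.

**Step 1: Reduction to gaussian noise.** In the *gaussian model*, $\mathcal D$ is obtained from a fixed element of $\mathcal B_R$ by adding independent $\mathcal N(0,R^{-2})$ variables to the noisy block. We shall prove that in this model, for every $b$,
$$\Pr(N^V>C_b'\log^2M)\le M^{-b}. \tag{A.1}$$

To see that this suffices, let $\mathcal D$ be as in the theorem and put $R_1=M^{b+4}$. Form $\tilde{\mathcal D}$ by adding to the noisy block an independent vector $\Delta$ of independent $\mathcal N(0,R_1^{-2})$ entries. Since $\mathbb E\|\Delta\|\le\sqrt M/R_1$, the laws of $\mathcal D$ and $\tilde{\mathcal D}$ differ by at most $M^{-b-2}$ in total variation. Also $\Pr(\|\Delta\|>1/(2R))\le2M^{-b-2}$.

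If $\tilde{\mathcal D}\in\mathcal B_R$ and $\|\Delta\|\le1/(2R)$, then $\mathcal D\in\mathcal B_{R_1}$. Conditionally on any $\mathcal D\in\mathcal B_{R_1}$, the data $\tilde{\mathcal D}$ follow the gaussian model with parameter $R_1$, and $M\le nTVR_1\le M^{b+5}$. Apply equation A.1 to this model with exponent $b+2$. The exceptional probabilities add up to at most $4M^{-b-2}\le M^{-b}$, which proves the theorem.

From now on we work in the gaussian model, where $Y$ has a mean $S$ with $\|S\|\le R$. Almost surely $p=\min(n,T)$ and the $s_j$ are distinct.

Call a random variable $\xi$ *moderate* if for every $b$ there is a $c$, depending only on $b$, such that $\Pr(|\xi|>M^c)\le M^{-b}$. A product of boundedly many moderate variables is moderate. So is a sum of $M^{O(1)}$ uniformly moderate variables. The norms of the five data matrices are moderate, by Markov's inequality. The definition also gives the following rule.

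(∗) If $\Pr(|\xi|\le\delta\mid\mathcal F)\le K\sqrt\delta$ for all $0<\delta\le1/2$, where $K$ is moderate and $\mathcal F$-measurable, then $1/\xi$ is moderate.

**Step 2: The slowest mode.** We show that $1/s_1$ is moderate, and that $1/(s_2-s_1)$ is moderate when $p\ge2$. In case (a) we show the same for $1/\langle u_1,W^\infty e_1\rangle$.

The first claim is standard (for sharper estimates see Sankar *et al.* 2006). Let $Y_0$ be the leading $p\times p$ submatrix of $Y$, and let $\ell_i$ be the distance from its $i$th column to the span of its other columns. Then
$$s_1^{-2}\le\|Y_0^{-1}\|^2=\sum_i\ell_i^{-2}.$$
Given the other columns, $\ell_i$ is the absolute value of a normal variable of variance $R^{-2}$. Hence $\Pr(\ell_i\le\delta)\le R\delta$, and $1/s_1$ is moderate.

For the other claims we use the Jacobian of the singular value decomposition (see Edelman and Rao 2005). It shows that $Y$ can be generated from values $0<s_1<\dots<s_p$ and orthonormal bases $(e_1,\dots,e_n)$ and $(v_1,\dots,v_T)$ whose joint density, relative to Lebesgue and Haar measures, is proportional to
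$$\prod_js_j^{|T-n|}\prod_{i<j}(s_j^2-s_i^2)\,\exp\Big(-\frac{R^2}2\sum_js_j^2+R^2\sum_js_j\langle e_j,Sv_j\rangle\Big). \tag{A.2}$$
Suppose a probability density $f$ satisfies $(\log f)'\le K$, with $K\ge0$, on an interval unbounded to the left or on a circle of length $2\pi$. Then $f\le K+1$, because
$$1\ge\int_0^1f(x-r)\,dr\ge f(x)\int_0^1e^{-Kr}dr\ge\frac{f(x)}{K+1}. \tag{A.3}$$

Condition on both bases and on $s_2,\dots,s_p$. The factors $s_j^2-s_1^2$ decrease with $s_1$. Therefore the density of $\log s_1$ has logarithmic derivative at most
$$|T-n|+1+R^2(Rs_1-s_1^2)\le|T-n|+1+R^4/4\le M^4,$$
and so this density is at most $M^4+1$. By (∗), $1/\log(s_2/s_1)$ is moderate. Since $s_2-s_1\ge s_1\log(s_2/s_1)$, the second claim follows.

In case (a), $X$ and $W^0$ are fixed. Let $w\in\mathbb R^T$ be a longest row of $X$, normalized to unit length. Then $\|Xv_1\|\ge|\langle w,v_1\rangle|/(R\sqrt n)$. If $T=1$, then $|\langle w,v_1\rangle|=1$. Otherwise, let $\rho_j$ be the length of the projection of $w$ on the plane of $v_1$ and $v_j$. At least one $j\ge2$ has $\rho_j\ge T^{-1/2}$.

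Fix $j\ge2$, and condition on everything except the angle $\phi$ by which $(v_1,v_j)$ is rotated within its plane. Haar measure is invariant under these rotations. By equations A.2 and A.3, the density of $\phi$ is thus at most $2R^3s_p+1$. Moreover $\langle w,v_1\rangle=\rho_j\cos(\phi-\phi_0)$, where $\rho_j$ and $\phi_0$ are fixed by the conditioning. A union bound over $j$ gives
$$\Pr\big(|\langle w,v_1\rangle|\le\delta\mid s_1,\dots,s_p\big)\le2\pi T^{3/2}(2R^3s_p+1)\,\delta.$$
Hence $1/\|Xv_1\|$ is moderate.

Finally, $W^\infty e_1=Xv_1/s_1$, so
$$\langle u_1,W^\infty e_1\rangle=\frac{\|Xv_1\|^2}{s_1^2}(\zeta s_1-1),\qquad\zeta=\frac{\langle W^0e_1,Xv_1\rangle}{\|Xv_1\|^2}.$$
The number $\zeta$ depends only on the bases. For $\delta\le1/2$, the inequality $|\zeta s_1-1|\le\delta$ confines $\log s_1$ to an interval of length at most $4\delta$. The density bound and (∗) show that $1/(\zeta s_1-1)$ is moderate, which proves the third claim.

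**Step 3: The normalized derivative.** Put $\tau=\gamma_pk$ and $\mu_j=\gamma_j/\gamma_p\le1$, and write $W(\tau)$ for the weights. Let $\beta=\min(\mu_1,\mu_2-\mu_1)$, with $\beta=1$ if $p=1$. We have $\gamma_1\ge\eta h_1$ and $\gamma_2-\gamma_1\ge\eta(h_2-h_1)$. Equation 2.4 gives $\gamma_p\le R\eta h_p$. By Step 2, $1/\beta$ is moderate.

Every local minimum is a zero of
$$g(\tau)=-\frac12e^{\mu_1\tau}\frac{dE^V}{d\tau}=\sum_j\mu_je^{-(\mu_j-\mu_1)\tau}\big\langle u_j,(W(\tau)H'-J')e_j\big\rangle. \tag{A.4}$$
Substitute equation 2.2. The nonconstant terms have exponents $\mu_j-\mu_1$ with $j\ge2$, or $\mu_i+\mu_j-\mu_1$. Hence
$$g(\tau)=g(\infty)+\sum_lc_le^{-\beta_l\tau},\qquad\beta\le\beta_l\le2, \tag{A.5}$$
and $Q=1+|g(\infty)|+\sum_l|c_l|$ is moderate.

**Step 4: Lower bounds at test points.** For integers $m\ge0$, let
$$G_m=\max\big(|g(2\cdot4^m-1)|,\ |g(3\cdot4^m-1)|\big).$$
We show that $1/g(\infty)$ and $1/G_m$ are moderate, uniformly in $m$.

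Condition on $Y$ and its singular vectors. In case (a), let $z$ be the component along $e_1$ of the first validation input. In case (b), let $z$ be the first coordinate of $Xv_1$. Condition also on the components of $Y'$, respectively $X$, orthogonal to this one. Then $z$ is normal with variance $R^{-2}$, and $g(\tau)$ is a polynomial in $z$ of degree at most 2. Let $q(\tau)$ be the coefficient of $z^2$.

In case (a), $J'$ is affine in $z$, and the coefficient of $z^2$ in $H'$ is $e_1e_1^\top/V$. Thus
$$q(\tau)=\frac{\mu_1}V\big(\langle u_1,W^\infty e_1\rangle+e^{-\mu_1\tau}\|u_1\|^2\big).$$
In case (b), $u_1$ is the only $u_j$ that depends on $z$, and equation 2.2 gives
$$q(\tau)=-\frac{\mu_1}{s_1^2}\,(1-e^{-\mu_1\tau})\,\langle e_1,\bar He_1\rangle.$$
In both cases $q$ is determined by $Y$, the difference $q(\tau)-q(\infty)$ is a multiple of $e^{-\mu_1\tau}$, and $1/q(\infty)$ is moderate.

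Let $\tau'\ge\tau+1$ and $r=e^{-\mu_1(\tau'-\tau)}$. Then $q(\tau')-rq(\tau)=(1-r)q(\infty)$ and $1-r\ge\mu_1/2$. Therefore $|q|\ge\mu_1|q(\infty)|/4$ at one of the two points defining $G_m$, and this point can be chosen from $Y$ alone.

A quadratic with leading coefficient $q\ne0$ can have modulus at most $\delta$ only within $\sqrt{\delta/|q|}$ of one of its two complex roots. Consequently, for $0\le\tau\le\infty$, the conditional probability that $|g(\tau)|\le\delta$ is at most $2R\sqrt{\delta/|q(\tau)|}$. Both claims now follow from (∗).

**Step 5: Counting zeros.** By equation A.5, $g$ has no zero beyond
$$\tau^*=\beta^{-1}\log\big(Q/|g(\infty)|\big),$$
and $\tau^*$ is moderate.

The entire function $\psi(z)=g(z-1)$ is bounded by $e^2Q$ on $\mathrm{Re}\,z\ge0$. For $x>0$, map this half-plane to the unit disc by $z\mapsto(z-x)/(z+x)$. Jensen's inequality then gives
$$|\psi(x)|\le e^2Q\prod_l\frac{|x-z_l|}{x+z_l}$$
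for any finite set of positive zeros $z_l$. If $z_l\in[4^m,4^{m+1}]$ and $x$ is $2\cdot4^m$ or $3\cdot4^m$, the corresponding factor is at most $1/2$. The window $[4^m,4^{m+1}]$ therefore contains at most $\log_2(e^2Q/G_m)$ zeros of $\psi$.

Choose $c\ge2$ such that $\tau^*+1\le M^c$ except with probability $M^{-b-1}$. The interval $[1,M^c]$ is covered by at most $c\log_2M\le cM$ windows. Choose $c'$ such that, for each $m$, we have $e^2Q/G_m\le M^{c'}$ except with probability $M^{-b-2}/c$. Both constants depend only on $b$. Outside an event of probability at most $2M^{-b-1}\le M^{-b}$, the function $g$ has at most $cc'(\log_2M)^2$ nonnegative zeros. This proves equation A.1. ∎

### A.2 Proof of Theorem 2

**The population.** Let $T=n^a$, with $a\ge7$ to be fixed below. For $1\le j\le n$, put
$$\omega=\frac{\log n}{10},\qquad\bar h_j=1-e^{-j/n},\qquad\theta_j=3+\cos\Big(\omega\log\frac jn\Big),\qquad\varepsilon=\frac{\sum_j\sqrt{\theta_j\bar h_j}}{T+\sum_j\theta_j}.$$
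Then $1/(2n)\le\bar h_j\le1-1/e$, and $\varepsilon$ is of exact order $n/T$. Give coordinate $j$ the signal variance $\lambda_j=\varepsilon\sqrt{\theta_j\bar h_j}$ and the noise variance $\bar h_j-\lambda_j$. For large $n$ the latter is at least $\bar h_j/2$.

The covariance of the pair $(x,y)$ has all its eigenvalues between $n^{-O(1)}$ and a constant. A shift by $\Delta$ changes a gaussian law with least covariance eigenvalue $\sigma^2$ by at most $\|\Delta\|/\sigma$ in total variation. Hence the smoothness and moment conditions hold for some $R$ polynomial in $n$, which we can choose so that $\Pr(\mathcal B_R)\to1$.

Write $\bar H=\mathrm{diag}(\bar h_j)$ and $\Theta=\mathrm{diag}(\theta_j)$. The best linear predictor is
$$\bar W=\mathrm{diag}(\lambda_j/\bar h_j)=\varepsilon\Theta^{1/2}\bar H^{-1/2}.$$
The residual $x-\bar Wy$ is independent of $y$ and has covariance $\Omega=\mathrm{diag}(\lambda_j-\lambda_j^2/\bar h_j)$. The choice of $\varepsilon$ gives $\mathrm{tr}\,\Omega=\varepsilon^2T$. Thus $P=\Omega/(\varepsilon^2T)$ has trace 1 and entries $O(1/n)$.

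**Removing the sampling fluctuations.** The least squares solutions on the two samples are
$$W^\infty=\bar W+\varepsilon P^{1/2}ZH^{-1/2},\qquad W'=\bar W+\varepsilon T^{-1/2}P^{1/2}Z'H'^{-1/2},$$
where, as one sees by conditioning on the inputs, $Z$ and $Z'$ are $n\times n$ matrices of independent standard normal variables. We have $W^k=W^\infty(I-(I-H)^k)$. Up to terms independent of $k$, the two errors are
$$\|(W^k-W')H'^{1/2}\|^2\qquad\text{and}\qquad\|(W^k-\bar W)\bar H^{1/2}\|^2. \tag{A.6}$$

By Chebyshev's inequality, with probability tending to 1,
$$\|Z\|,\|Z'\|\le2n,\qquad\|H-\bar H\|,\|H'-\bar H\|\le n^2/\sqrt T.$$
For large $n$ the spectra of $H$ and $H'$ then lie in $[1/(4n),2/3]$, which gives equation 2.4 for $R\ge3$. On symmetric matrices with such spectra, the maps $H\mapsto H^{\pm1/2}$ and $H\mapsto(I-H)^k$, for integers $0\le k\le n$, have norms and Lipschitz constants polynomial in $n$.

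Replace $H$ and $H'$ by $\bar H$, and $W'$ by $\bar W$, keeping $Z$ fixed. Each quantity in equation A.6 changes by at most $\varepsilon^2n^{c}/\sqrt T$, where $c$ is an absolute constant independent of $a$. Fix $a\ge\max(7,2c)$, so that the change is at most $\varepsilon^2$.

Let $f_j$ be the $j$th coordinate vector and $z_j=Zf_j$. After the replacement, both quantities equal
$$\varepsilon^2\sum_j\big\|(1-e^{-jk/n})P^{1/2}z_j-e^{-jk/n}\sqrt{\theta_j}\,f_j\big\|^2.$$
The $j$th summand differs from $(1-e^{-jk/n})^2+\theta_je^{-2jk/n}$ by at most
$$\big|\,\|P^{1/2}z_j\|^2-1\big|+\sqrt{P_{jj}}\,|Z_{jj}|.$$
This bound does not involve $k$. Its mean is $O(n^{-1/2})$, because $\|P^{1/2}z_j\|^2$ has mean 1 and variance $2\,\mathrm{tr}P^2=O(1/n)$. By Markov's inequality, the bounds sum to at most $n^{2/3}$ with probability tending to 1.

Hence, uniformly over integers $0\le k\le n$, each error curve divided by $\varepsilon^2$ has the form
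$$\text{const}+\sum_{j=1}^n\varphi_k(j/n)+O(n^{2/3}),\qquad\varphi_k(t)=\big(4+\cos(\omega\log t)\big)e^{-2kt}-2e^{-kt}. \tag{A.7}$$

**The oscillation.** Restrict $k$ to $[n^{1/20},n^{1/10}]$. We have $|\varphi_k(t)|\le7e^{-kt}$, and the total variation of $\varphi_k$ on $[1/n,1]$ is $O(\log^2n)$. The sum in equation A.7 is therefore $n\int_0^\infty\varphi_k(t)\,dt+O(\log^2n)$. The integrals of $4e^{-2kt}$ and $2e^{-kt}$ cancel, and Euler's integral gives
$$n\int_0^\infty\varphi_k(t)\,dt=\frac n{2k}\,|\Gamma(1+i\omega)|\cos\big(\omega\log(2k)-\arg\Gamma(1+i\omega)\big).$$
Since $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi\omega}$, the amplitude is at least
$$\tfrac12n^{9/10-\pi/20}\ge\tfrac12n^{0.74}.$$
This dominates the error $O(n^{2/3})$. Each curve thus lies above its constant when the cosine is at least $1/2$, and below it when the cosine is at most $-1/2$.

As $k$ runs through the integers of our range, the phase advances by $(1+o(1))\log^2n/200$, in steps of size $o(1)$. There is a local minimum between any two successive crests. Each curve therefore has at least $(1+o(1))\log^2n/(400\pi)$ local minima, and $400\pi<1300$. ∎

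### A.3 Proof of Theorem 3

Equation 2.6 gives $0<m_i\le d_i$. By equation 2.5,
$$\frac{dE^V}{dk}=\sum_i\big(A_ie^{-\gamma_ik}-B_ie^{-2\gamma_ik}\big),\qquad A_i=2h_i'\gamma_id_im_i>0,\quad B_i=2h_i'\gamma_id_i^2>0. \tag{A.8}$$

**Upper bound.** We refine the sign count of Baldi and Chauvin. Collect equal exponents, discard zero coefficients, and list the remaining terms by increasing exponent. A positive coefficient has an exponent of the form $\gamma_i$, and a negative one has an exponent of the form $2\gamma_j$. The list begins with a positive coefficient and ends with a negative one. If it has $\rho$ maximal runs of positive coefficients, the derivative has at most $2\rho-1$ zeros. Since a maximum separates any two minima, $N^V\le\rho$.

Each positive run except the first begins at an exponent $\gamma_i$ that immediately follows a negative term with exponent $2\gamma_j<\gamma_i$. For each such run, draw one arrow $j\to i$ on $\{1,\dots,n\}$. These $\rho-1$ arrows have distinct heads and distinct tails, and the rate more than doubles along each of them. They therefore partition the indices into $n-\rho+1$ paths, some possibly of a single vertex. As $\kappa\le2^L$, a path has at most $L$ vertices. Hence $n-\rho+1\ge\lceil n/L\rceil$, which is the required bound.

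**Lower bound.** Any rates $\gamma_i>0$ and coefficients $0<A_i<B_i$ occur in equation A.8, up to a common positive factor. Indeed, take $W^0=0$, $\eta=1$, and
$$h_i=1-e^{-\gamma_i},\qquad h_i'=\frac{h_i}{1-A_i/B_i},\qquad\lambda_i=\sigma h_i\sqrt{\frac{B_i}{2h_i'\gamma_i}}.$$
For small $\sigma>0$, the variances $\nu_i=h_i-\lambda_i$ and $\nu_i'=h_i'-\lambda_i$ satisfy $\nu_i'>\nu_i>0$. The resulting coefficients are $\sigma^2A_i$ and $\sigma^2B_i$.

Let $c=\lceil n/L\rceil$. Write each index as $i=lc+m$, with $0\le l<L$ and $1\le m\le c$, and put
$$\gamma_i=2^l\big(1+\delta(mL+l)\big).$$
For small $\delta>0$, the rates lie within a factor $\kappa$, because $\kappa>2^{L-1}$. The $2n$ exponents $\gamma_i$ and $2\gamma_i$ are distinct. For each $i>c$, the exponent immediately preceding $\gamma_i$ is $2\gamma_{i-c}$. The list therefore has $1+n-c$ positive runs.

Choose $K>2\max_i\gamma_i$, and give the term with exponent $\mu$ a coefficient of modulus $e^{-\Lambda(K-\mu)^2}$, where $\Lambda>0$. Then $A_i<B_i$. For any exponent $\mu_0$, consider the positive time $k=2\Lambda(K-\mu_0)$. At this time the term with exponent $\mu$ has modulus
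$$e^{-\Lambda(K^2-\mu_0^2)}\,e^{-\Lambda(\mu-\mu_0)^2}.$$
For large $\Lambda$, the term $\mu=\mu_0$ exceeds all the others combined. As $k$ increases, the derivative thus takes the signs of the list in reverse order, starting with a negative one. Each positive run yields a local minimum, and so $N^V\ge n+1-c$. ∎
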